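\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\title{Learning to Round: Minimax Regret for the Selection of SDP Rounding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming algorithms for integer quadratic programs end with a rounding step, and the best way to round depends on the instances. Balcan, Dick, and Vitercik showed that this choice can be learned online, even for worst-case instances, because the randomness of the rounding disperses the discontinuities of its performance. They prove the same dispersion bound for two classical families, outward rotation and $s$-linear rounding. With bandit feedback on $T$ instances of $n$ variables, they obtain regret $\tilde O(nT^{2/3})$ for the first family.

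We determine the minimax bandit regret of both families up to powers of $\log T$, and the answers differ. For outward rotation it is $\sqrt T$, for every $n$. For $s$-linear rounding it is
\[\min\bigl\{\sqrt T\,(\log n)^{1/4},\ T^{4/7}\bigr\}.\]
We also show that regret $\tilde O(\sqrt{T\log n})$ is achievable against the infinite-dimensional family of all odd monotone rounding functions. The proofs analyze which performance curves a quadratic program can produce. Along the way, we use Grothendieck's inequality to prove a form of dispersion that does not depend on $n$. This removes $n$ from the known generalization and privacy guarantees for the two classical families.
\end{abstract}

\section{Introduction}

In data-driven algorithm design, one chooses among the algorithms in a parameterized family by observing how they perform on instances from an application~\cite{GR}. Rounding schemes for integer quadratic programs (IQPs) are a basic example. Following Goemans and Williamson~\cite{GW}, these algorithms solve a semidefinite program (SDP), project the solution onto a Gaussian vector, and convert the projections to signs. Outward rotation~\cite{Zwick} and $s$-linear rounding~\cite{FL} are the two classical one-parameter ways of doing the conversion.

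Balcan, Dick, and Vitercik~\cite{BDV} proved that these parameters can be learned online. Their tool is \emph{dispersion}, which requires that few of the utility functions be discontinuous in any small ball. Rounding is the only one of their applications that needs no smoothness assumption on the instances, since the Gaussian vector supplies the randomness. Under bandit feedback, where the learner runs one algorithm per instance and sees only its value, their approach gives regret of order $T^{2/3}$. This exponent is optimal for general dispersed functions of one parameter~\cite{Kleinberg}.

In this application, however, the adversary cannot choose an arbitrary dispersed function. It chooses a quadratic program, which then passes through an SDP solver and a Gaussian projection. We ask which performance curves can arise in this way, and how hard they are to optimize. We find that the curves are so constrained that an entire rounding function can be learned with nearly square-root regret. We also find that the two classical families, which have the same dispersion bounds, have different regret exponents.

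\subsection{Our contributions}\label{sec:setting}

We first fix the model. An \emph{instance} is a symmetric matrix $A$ of order at most $n$, with nonnegative diagonal, such that $z^\top Az\in[0,1]$ for every sign vector $z$. (For range $[0,H]$, multiply all bounds by $H$.) Let $A^\circ$ be its off-diagonal part. If the signs are drawn independently with means $x_i\in[-1,1]$, the expected objective is
\[\val_A(x)=\tr A+x^\top A^\circ x\in[0,1].\]
The SDP returns unit vectors $v_i$ maximizing $\sum a_{ij}\langle v_i,v_j\rangle$. Let $Z$ and $Z'$ be independent standard Gaussian vectors. We study three families.
\begin{itemize}
\item \emph{Outward rotation}: $x_i=\sgn(\langle v_i,Z\rangle\cos\gamma+Z_i'\sin\gamma)$, for $\gamma\in[0,\pi/2]$.
\item \emph{$s$-linear rounding}: $x_i=\phi_s(\langle v_i,Z\rangle)$, for $s>0$, where $\phi_s(y)$ is $y/s$ clipped to $[-1,1]$.
\item \emph{Monotone rounding}: $x_i=r(\langle v_i,Z\rangle)$, for any odd nondecreasing $r:\R\to[-1,1]$.
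\end{itemize}
We write $\rho$ for a generic parameter. As in~\cite{BNVW,BDV}, its utility is the random variable $u_A(\rho)=\val_A(x(\rho))$. Its \emph{mean utility} is $U_A(\rho)=\E u_A(\rho)$.

An adversary fixes $A_1,\dots,A_T$ in advance. Let $u_t=u_{A_t}$, with fresh Gaussians in each round. The learner picks $\rho_t$ and observes only $u_t(\rho_t)$. Its regret is $\E[\sup_\rho\sum_t(u_t(\rho)-u_t(\rho_t))]$, so the benchmark may depend on the realized Gaussians. Let $\cR(n,T)$ be the minimax regret. Throughout, $n\ge4$ and $T\ge3$, the letters $c,C$ denote positive absolute constants, and in our results a tilde hides only powers of $\log T$.

\paragraph{Online learning} Our main result is the following.

\begin{thm}\label{thm:main}
Let $T$ exceed an absolute constant, and let $\Psi=\min\{\sqrt T(\log n)^{1/4},T^{4/7}\}$.
\begin{enumerate}
\item For outward rotation, $c\sqrt{T/\log T}\le\cR(n,T)\le C\sqrt T\log^{3/2}T$.
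\item For $s$-linear rounding, $c\Psi/\log^3T\le\cR(n,T)\le C\Psi\log^{3/2}T$.
\item For monotone rounding, $c\sqrt{T/\log T}\le\cR(n,T)\le C\min\{\sqrt{T\log n},T^{4/5}\}\log^{5/2}T$.
\end{enumerate}
On instances with $\sum_{i\ne j}|a_{ij}|\le1$, which include all max-cut instances, each family admits regret $O(\sqrt T\log^{5/2}T)$ for every $n$.
\end{thm}

The upper bounds hold for arbitrary unit vectors $v_i$, so the SDP may be solved approximately. The lower bounds use instances whose SDP has a unique optimal Gram matrix, so they do not depend on tie-breaking. Part~2 shows that the exponent $4/7$ is reached only when $n$ is exponential in a power of $T$. When $n$ is polynomial in $T$, all three families have regret $\tilde\Theta(\sqrt T)$.

\paragraph{Generalization and privacy} We prove that $O(1/\epsilon^2)$ samples suffice to learn any of the three families to expected error $\epsilon$, whatever the value of $n$. We also give differentially private learners, whose error for the classical families is independent of $n$. Table~\ref{tab} compares these results with earlier ones.

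\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
&\multicolumn{2}{l}{Bandit regret}&\multicolumn{2}{l}{Sample complexity}\\
Family&In~\cite{BDV}&Here&In~\cite{BNVW}&Here\\
\midrule
Outward rotation&$\tilde O(nT^{2/3})$&$\tilde\Theta(\sqrt T)$&$O(\epsilon^{-2}\log n)$&$O(\epsilon^{-2})$\\
$s$-linear&none&$\tilde\Theta(\Psi)$&$O(\epsilon^{-2}\log n)$&$O(\epsilon^{-2})$\\
Monotone&none&$\tilde O(\sqrt{T\log n})$&none&$O(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for selecting a rounding scheme.}\label{tab}
\end{table}

\subsection{Structure in rounding problems}

Let $X$ be the Gram matrix of the SDP solution and $X^{\circ k}$ its entrywise power. The mean utility depends on $A$ only through $\tr A$ and the bounded sequence $\ell_k=\langle A^\circ,X^{\circ k}\rangle$. For outward rotation, it is a power series in $\cos^2\gamma$. For $s$-linear rounding, the terms with $k\approx K^2$ have total size about $K^{-3}$ and oscillate in $s$ at frequency $K$. An adversary can use them to hide a bump of height $K^{-3}$ in one of $K$ places, and this is the source of the exponent $4/7$. Our construction of such a bump uses $\exp(\tilde O(K^2))$ variables, and an inequality for entrywise powers of correlation matrices shows that this cannot be substantially improved. This is the source of the factor $(\log n)^{1/4}$.

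\subsection{Related work}

Balcan et al.~\cite{BNVW} introduced the problem of learning a rounding scheme from samples. They proved that $s$-linear rounding has pseudo-dimension $\Theta(\log n)$, so our sample bound cannot be obtained from pseudo-dimension. After~\cite{BDV}, Balcan, Dick, and Pegden~\cite{BDP} improved the dependence of dispersion bounds on the number of discontinuities. They also obtained square-root regret when each run reveals the utility on a whole region of parameters. Balcan et al.~\cite{BKST} studied meta-learning of $s$-linear rounding with full information. We know of no earlier bandit bound below $T^{2/3}$ for either classical family, and of no regret lower bound specific to them.

\paragraph{Smooth bandits} Our bandit algorithm uses standard components: exponential weights for linear bandits~\cite{BCK}, an optimistic bonus~\cite{Bartlett}, and local linear models~\cite{LWS}. Related algorithms have recently been analyzed for adversarial kernel bandits~\cite{Iwazaki,ZQSJ}. The exponent $4/7$ is the usual one for functions with three derivatives~\cite{LWS}. Those works assume a function class. Our task is to find the class that rounding produces, and to realize its hard members by IQPs.

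\paragraph{Gaussian rounding} Hermite expansions are a standard tool for analyzing rounding functions; see O'Donnell and Wu~\cite{OW}. Our hard instances are small discrete versions of the operators used to bound Grothendieck's constant from below, which go back to Davie and Reeds. See~\cite{RS}, and~\cite{JM}, where they are called Hermite projection games.

\paragraph{Tools from analysis} The sector estimate in Appendix~\ref{app:structure} is due to Liskevich and Perelmuter~\cite{LP} for Markov semigroups and to Kriegler~\cite{Kriegler} for matrices; we include a proof. We pass to discrete time by analytic de-Poissonization~\cite{JS}. See Le Merdy~\cite{LeMerdy} for qualitative discrete-time results. Expansions in squares of Hermite functions, which we use in the lower bound, are familiar from quantum tomography~\cite{Leonhardt}.

\section{Dimension-free dispersion}\label{sec:disp}

An interval of $w$ radians contains about $nw$ discontinuities of the outward rotation utility, so counting them introduces a dependence on $n$. We instead bound their combined effect.

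For $x,y$ with entries in $[-1,1]$ we have $|x^\top A^\circ y|=|\val_A(\frac{x+y}2)-\val_A(\frac{x-y}2)|\le1$. Grothendieck's inequality~\cite{Pisier} therefore gives
\begin{equation}\label{eq:groth}
\Bigl|\sum_{i\ne j}a_{ij}\langle f_i,g_j\rangle\Bigr|\le2\max_i\|f_i\|\max_j\|g_j\|
\end{equation}
for vectors $f_i,g_j$ in any real Hilbert space.

\begin{defn}
A set $I$ of parameters is a \emph{$\delta$-cell} if, for every instance, there are random variables $\Delta_i$ with $\E\Delta_i^2\le\delta^2$ such that $|x_i(\rho)-x_i(\rho')|\le\Delta_i$ for all $i$ and all $\rho,\rho'\in I$.
\end{defn}

\begin{lem}\label{lem:disp}
For every $\delta$-cell $I$ and instance $A$, there is a random variable $\Omega$ with $\|\Omega\|_2\le2\delta$ such that $|u_A(\rho)-u_A(\rho')|\le2\Omega$ for all $\rho,\rho'\in I$. In particular, $U_A$ varies by at most $4\delta$ on $I$.
\end{lem}
\begin{proof}
Let $\Omega=\max_{\sigma,y}\sum_{i\ne j}a_{ij}\Delta_i\sigma_iy_j$, where the maximum is over sign vectors. Writing $x=x(\rho)$ and $x'=x(\rho')$, the difference of utilities is $(x-x')^\top A^\circ(x+x')$, which is at most $2\Omega$ in absolute value. Let $\sigma,y$ be the random maximizers. Applying~\eqref{eq:groth} in $L_2$ with $f_i=\Delta_i\sigma_i$ and $g_j=\Omega y_j$ gives $\E\Omega^2\le2\delta\|\Omega\|_2$.
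\end{proof}

\begin{lem}\label{lem:cells}
For both classical families, an interval of length $w$ is a $2\sqrt w$-cell. For $s$-linear rounding, $[s,\infty)$ is a $(1/s)$-cell. Each of the three families is covered by $e^{C/\delta}$ $\delta$-cells, for $0<\delta\le1$.
\end{lem}
\begin{proof}
Under outward rotation, rotation invariance shows that $x_i$ changes in the interval with probability $w/\pi$. For $s$-linear rounding, let $G$ be standard normal and $\phi_0=\sgn$. On $[s,s+w]$ the envelope is distributed as $|\phi_s(G)|-|\phi_{s+w}(G)|\in[0,1]$. Its mean is at most $w$, because the derivative of $\E|\phi_s(G)|$ is $-s^{-2}\E[|G|1_{|G|\le s}]\ge-1$. On $[s,\infty)$ we use the envelope $|G|/s$. Finally, monotone functions into $[-1,1]$ are covered by $e^{C/\delta}$ brackets of $L_2$ width $\delta$~\cite[Theorem~2.7.5]{VW}, and each bracket gives a $\delta$-cell.
\end{proof}

\begin{thm}\label{thm:uniform}
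For each family, and for fixed or independent random instances $A_1,\dots,A_T$,
\[\E\sup_\rho\Bigl|\sum_t\bigl(u_t(\rho)-\E u_t(\rho)\bigr)\Bigr|\le C\sqrt T.\]
\end{thm}
\begin{proof}
We use the bracketing inequality for independent observations~\cite[Theorem~6.8]{Massart}. For a class of $[0,1]$-valued functions, it bounds the left side by $C\sqrt T\int_0^1\sqrt{\log 2N(\delta)}\,d\delta$. Here $N(\delta)$ is the number of brackets of width $\delta$ needed to cover the class, in $L_2$ of the average distribution. By Lemmas~\ref{lem:disp} and~\ref{lem:cells}, $\log N(8\delta)\le C/\delta$, so the integral is bounded.
\end{proof}

\section{Structure of the mean utility}\label{sec:structure}

Theorem~\ref{thm:uniform} lets us work with mean utilities. Let $\varphi$ be the standard normal density and $h_k$ the orthonormal Hermite polynomials. Inner products and $2$-norms of functions on $\R$ are taken with weight $\varphi$. Let $W_k(r)=\langle r,h_k\rangle^2$, so that $\sum_kW_k(r)\le1$, and abbreviate $W_k(s)=W_k(\phi_s)$. Standard normals with correlation $t$ satisfy $\E r(G)r(G')=\sum_kW_k(r)t^k$. Hence
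\begin{equation}\label{eq:hermite}
U_A(r)=\tr A+\sum_{k\text{ odd}}\ell_kW_k(r),\qquad\ell_k=\langle A^\circ,X^{\circ k}\rangle.
\end{equation}
Applying~\eqref{eq:groth} to the vectors $v_i^{\otimes k}$ gives $|\ell_k|\le2$. Outward rotation has the same mean utility as the monotone function $r_\gamma(y)=\E\sgn(y\cos\gamma+G\sin\gamma)$, for which $W_k(r_\gamma)=W_k(\sgn)\cos^{2k}\gamma$.

\begin{defn}
A set of parameters is \emph{$(B,D,\epsilon)$-linear} if it can be split into at most $B$ parts, each with a linear space of functions of dimension at most $D$, so that on each part every $U_A$ is uniformly within $\epsilon$ of a member of that space. The parts and spaces do not depend on $A$.
\end{defn}

\begin{thm}\label{thm:structure}
Let $\epsilon\in[1/T,1]$.
\begin{enumerate}
\item Outward rotation on $[\pi/(2T),\pi/2]$ is $(C\log T,\,C\log T,\,C/T)$-linear.
\item $s$-linear rounding on $[1/T,\infty)$ is $(C\epsilon^{-1/3}\log T,\,5,\,C\epsilon)$-linear.
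\item Monotone rounding is $(1,\,C\epsilon^{-1}\log T,\,C\epsilon)$-linear.
\item Monotone rounding is $(1,\,C\sqrt{\log n}\log^2T,\,C/T)$-linear. On instances with $\sum_{i\ne j}|a_{ij}|\le1$, the factor $\sqrt{\log n}$ can be omitted.
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch]
The first three parts follow from Taylor expansion and decay of the weights $W_k$. For part~4, we split~\eqref{eq:hermite} at degree about $\log n\log T$. Below this degree, the Hermite coefficients of $r$ are, up to fixed factors, close to a low-degree polynomial in $k$. Above it, we show that $\ell_k$ is close to a low-degree polynomial on windows of length about $k/\sqrt{\log n}$. The full proof is in Appendix~\ref{app:structure}.
\end{proof}

\section{Online optimization}\label{sec:online}

\noindent\textbf{Upper bounds.} The next lemma is proved in Appendix~\ref{app:upper}. The approximation error is multiplied by $\sqrt D$ and not by $\sqrt{BD}$, which is needed for the exponent $4/7$.

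\begin{lem}\label{lem:bandit}
If a finite set $\cN$ is $(B,D,\epsilon)$-linear, there is a bandit algorithm with
\[\max_{\rho\in\cN}\E\sum_t\bigl(U_{A_t}(\rho)-U_{A_t}(\rho_t)\bigr)\le C\sqrt{BDT\log(2|\cN|)}+C\epsilon\sqrt D\,T.\]
\end{lem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Call $\cN$ a \emph{$\delta$-net} if for every $\rho$ there is $\rho'\in\cN$ with $|U_A(\rho)-U_A(\rho')|\le\delta$ for all $A$. By Theorem~\ref{thm:uniform}, the regret of the algorithm on a $\delta$-net exceeds the bound of Lemma~\ref{lem:bandit} by at most $\delta T+C\sqrt T$.

By Lemmas~\ref{lem:disp} and~\ref{lem:cells}, the grids $\{i\pi/(2T):1\le i\le T\}$ and $\{i/T:1\le i\le T^2\}$ are $(C/\sqrt T)$-nets for the two classical families. For outward rotation, we use part~1 of Theorem~\ref{thm:structure}. For $s$-linear rounding, part~2 with $\epsilon=T^{-3/7}$ gives regret $CT^{4/7}\log T$, and part~4 gives $C\sqrt T(\log n)^{1/4}\log^{3/2}T$.

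For monotone rounding, let $V$ consist of the bounded functions in the $D$-dimensional space from part~4, with the supremum norm. Evaluation at $r$ lies in the unit ball of $V^*$. A maximal $(1/T)$-separated set of these evaluations has at most $(3T)^D$ elements. Each $U_A$ is within $C/T$ of a member of $V$ of norm at most $C$, so the corresponding rounding functions form a $(C/T)$-net. The regret is at most $CD\sqrt{T\log T}$. This gives the bound $C\sqrt{T\log n}\log^{5/2}T$. The last sentence of the theorem follows in the same way from the last sentence of part~4.

Finally, one point from each $T^{-1/5}$-cell in Lemma~\ref{lem:cells} gives a $4T^{-1/5}$-net with $\log|\cN|\le CT^{1/5}$. Part~3 with $\epsilon=T^{-2/5}$ then gives regret $CT^{4/5}\sqrt{\log T}$.
\end{proof}

\noindent\textbf{Lower bounds.} For $s$-linear rounding we need a converse to Theorem~\ref{thm:structure}. The first step shows that any smooth function on $(0,1)$ can be planted in~\eqref{eq:hermite}, up to an explicit error term. With $J_1$ the Bessel function, define
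\[\cE f(s)=\varphi(s)\int_0^1\frac{J_1(sy)}{sy}\,\frac{y^3f(y)}{\varphi(y)}\,dy.\]
The function $\cE f$ is entire. On $\R$, it and its first four derivatives are bounded by $C\int_0^1y^3|f(y)|\,dy$. Below, $\|\cdot\|_1$ refers to Lebesgue measure.

\begin{lem}\label{lem:plant}
Let $f$ be smooth with compact support in $(0,1)$, and let $g(s)=s^2f(s)/(4\varphi(s))$. There are real numbers $\ell_k[f]$, for odd $k\ge3$, that depend linearly on $f$ and satisfy:
\begin{enumerate}
\item $\sum_k\ell_k[f]W_k(s)=f(s)+\cE f(s)$ for all $s>0$;
\item $|\ell_k[f]|\le C\|g^{(4)}\|_1$;
\item $|\ell_k[f]|\le(Cp)^{4p}k^{2-p}\|g^{(2p+4)}\|_1$ for every integer $p\ge1$.
\end{enumerate}
\end{lem}

The second step realizes the coefficients by an IQP. Call a symmetric matrix $M$ a \emph{test instance} if $|z^\top Mz|\le10$ for all sign vectors and its SDP has a unique optimal Gram matrix. We define $u_M$ and $U_M$ as before.

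\begin{lem}\label{lem:realize}
Let $N\ge3$, $\ell_1=1$, and $|\ell_k|\le1$ for odd $k\le N$. There is a test instance $M$ with at most $(NT)^{CN}$ variables such that, for all $s>0$,
\[\E\Bigl|u_M(s)-\sum_{k\le N\text{ odd}}\ell_kW_k(s)\Bigr|\le C/T.\]
\end{lem}

\begin{proof}[Proof sketch of the lower bounds in Theorem~\ref{thm:main}]
Optimality of the SDP solution forces $\ell_1$ to be the largest coefficient, so we cannot simply discard the nonconstant term $W_1(s)$. We use Lemma~\ref{lem:plant} and a fixed-point argument to cancel its variation on an interval, creating a plateau at the global maximum. We then add a bump of height $c\sqrt{K/T}$ at one of $K$ places on the plateau. The coefficients remain bounded when $K\le T^{1/7}$, and they are negligible beyond degree $\tilde O(K^2)$. After a random constant is added to each objective, the learner faces a $K$-armed bandit problem. A separate four-variable instance gives the square-root lower bound for all three families. The full proofs are in Appendix~\ref{app:lower}.
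\end{proof}

\section{Generalization and differential privacy}

Suppose the instances are drawn independently from a distribution $\mathcal D$. The \emph{error} of a learned parameter $\hat\rho$ is the expectation of $\sup_\rho\E_{A\sim\mathcal D}U_A(\rho)-\E_{A\sim\mathcal D}U_A(\hat\rho)$.

\begin{thm}
For each family, error $C/\sqrt T$ is achievable from $T$ samples. Under $\epsilon_0$-differential privacy with respect to changing one sample, the achievable error is
\[O\Bigl(\frac1{\sqrt T}+\frac{\log T}{\epsilon_0T}\Bigr)\ \text{ for the classical families,}\qquad O\Bigl(\frac1{\sqrt T}+\frac{\sqrt{\log n}\log^3T}{\epsilon_0T}\Bigr)\ \text{ for monotone rounding.}\]
\end{thm}
\begin{proof}
For the first claim, maximize $\sum_tu_t$ to within $1$ and apply Theorem~\ref{thm:uniform}. For the second, run the exponential mechanism~\cite{MT} with score $\sum_tu_t$ on the $(C/\sqrt T)$-nets of Section~\ref{sec:online}. The score has sensitivity $1$, so the mechanism is private and loses at most $C\log(2|\cN|)/\epsilon_0$ in expected score. Apply Theorem~\ref{thm:uniform} again.
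\end{proof}

The corresponding private bound in~\cite{BDV} is $1/(\epsilon_0T)+n/\sqrt T$, up to logarithmic factors.

\section{Conclusion}

The Gaussian in an SDP rounding scheme confines its mean performance to a small space of functions. This determines the bandit regret of the two classical families up to powers of $\log T$, and it makes the whole monotone family learnable at nearly the same rate. Two questions about the monotone family remain open. We have not determined how its regret depends on $n$. Also, our net for it has superpolynomial size, unlike the grids for the classical families, and we do not know a polynomial-time algorithm with the same regret.

\appendix

\section{Proofs for the mean utility (Section~\ref{sec:structure})}\label{app:structure}

\subsection{The classical families}

\begin{proof}[Proof of Theorem~\ref{thm:structure}, part 1]
By~\eqref{eq:hermite}, $U_A$ is a power series in $t=\cos^2\gamma$ that is bounded by $3$ on the complex unit disc. On the given range, $t\le1-T^{-2}$. Split this range into the $O(\log T)$ intervals $[1-2^{-i},1-2^{-i-1})$. By Cauchy's estimate, the first $D$ terms of the Taylor series at the left endpoint have error at most $6\cdot2^{-D}$ on the interval. Take $D=\lceil\log_2T\rceil$.
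\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}, part 2]
Integrating by parts with $(\varphi h_j)'=-\sqrt{j+1}\,\varphi h_{j+1}$ gives
\begin{equation}\label{eq:W}
W_1(s)=\Bigl(\frac1s\int_{-s}^s\varphi\Bigr)^2,\qquad W_k(s)=\frac{4\,\varphi(s)^2h_{k-2}(s)^2}{s^2k(k-1)}\quad(k\ge3\text{ odd}).
\end{equation}
Mehler's formula states that $\sum_jt^jh_j(s)^2=(1-t^2)^{-1/2}e^{s^2t/(1+t)}$. At $t=1-1/(2N)$ it yields
\[\sum_{j\le N}\varphi(s)^2h_j(s)^2\le C\sqrt N\varphi(s).\]
For $N=2,4,8,\dots$, let $g_N(s)=s^2\sum_{N\le k<2N}\ell_kW_k(s)$. The last display gives $|g_N(s)|\le CN^{-3/2}\varphi(s)$. Together with the derivative formula and the Cauchy--Schwarz inequality, it also gives $|g_N^{(4)}|\le C\sqrt N$.

On an interval $[s,s+w]$, replace $g_N$ by its cubic Taylor polynomial if $N\le w^{-2}$, and by zero otherwise. The errors form two geometric series, with total at most $Cw^3$. Hence, on this interval, $U_A$ is within $Cw^3/s^2$ of the span of the five functions $W_1(y),y^{-2},y^{-1},1,y$.

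Cover $[1/T,\epsilon]$ by $O(\log T)$ intervals $[s,2s]$ with $s\le\epsilon$. Cover $[\epsilon,\sqrt{2\log T}]$ by the intervals $[\epsilon i^3,\epsilon(i+1)^3]$ with $i\ge1$. In both cases $w^3/s^2\le C\epsilon$. On the remaining half-line, the terms with $k\ge3$ total at most $C\varphi(s)\le C/T$.
\end{proof}

\subsection{Entrywise powers of correlation matrices}

Let $\|M\|_{\mathrm m}$ be the supremum of $\|M\circ F\|_{\mathrm{op}}/\|F\|_{\mathrm{op}}$ over complex matrices $F\neq0$, where $\circ$ is the entrywise product. This norm is submultiplicative under $\circ$. It equals $1$ on correlation matrices and is at most $\sqrt n\max|M_{ij}|$. A real matrix with $\|M\|_{\mathrm m}\le1$ has entries $\langle f_i,g_j\rangle$ for vectors of norm at most $1$~\cite{Pisier}. So~\eqref{eq:groth} gives
\begin{equation}\label{eq:mult}
|\langle A^\circ,M\rangle|\le2\|M\|_{\mathrm m}\qquad\text{for real }M.
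\end{equation}

\begin{lem}\label{lem:ritt}
Let $Y$ be a correlation matrix of order at most $n$ with nonnegative entries. Let $\Lambda_{ij}=1-Y_{ij}$ and $L=16+\log n$. For every integer $k\ge6L$, $\|\Lambda\circ Y^{\circ k}\|_{\mathrm m}\le C\sqrt L/k$.
\end{lem}
\begin{proof}
Exponentials of matrices in this proof are entrywise.

\medskip\noindent\emph{Sector estimate.} We claim that if $\arg z=\theta\in(-\pi/2,\pi/2)$, then
\begin{equation}\label{eq:sector}
\|e^{-z\Lambda}\|_{\mathrm m}\le n^{(1-\cos\theta)/2}\le e^{L\theta^2/4}.
\end{equation}
By continuity assume $\theta\ne0$, and let $p=2/(1-\cos\theta)$. The Schatten $p$-norm lies between the operator norm and $n^{1/p}$ times it. It therefore suffices to show that the Schatten $p$-norm of $F_t=e^{-tz\Lambda}\circ F$ is nonincreasing in $t\ge0$.

Write a singular value decomposition as $F_t=\sum_is_iE_i$ with $E_i=a_ib_i^*$, and let $m_{ij}=a_j^*(Y\circ E_i)b_j$. Entrywise multiplication by $Y$ is self-adjoint and contracts the trace norm. Thus $m_{ji}=\overline{m_{ij}}$ and $\sum_j|m_{ij}|\le1$. The derivative of $\sum_is_i^p$ in $t$ is $-p\operatorname{Re}(zS)$, where
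\[S=\sum_is_i^p-\sum_{i,j}m_{ij}s_is_j^{p-1}=\sum_i\Bigl(1-\sum_j|m_{ij}|\Bigr)s_i^p+\frac12\sum_{i,j}|m_{ij}|\zeta_{ij}.\]
Here $\zeta_{ij}=s_i^p+s_j^p-e^{\mathrm i\alpha}s_is_j^{p-1}-e^{-\mathrm i\alpha}s_js_i^{p-1}$ and $\alpha=\arg m_{ij}$. It remains to check that $\operatorname{Re}(e^{\mathrm i\theta}\zeta_{ij})\ge0$. This is clear if $s_is_j=0$. Otherwise, scale so that $s_i=e^x$ and $s_j=e^{-x}$, and put $q=p-2=p\cos\theta$. Then
\begin{align*}
\frac{\operatorname{Re}(e^{\mathrm i\theta}\zeta_{ij})}{2\cos\theta}&=\cosh px-\cos\alpha\cosh qx-\tan\theta\sin\alpha\sinh qx\\
&\ge\cosh px-\sqrt{1+\sinh^2(qx)/\cos^2\theta}\ \ge\ 0.
\end{align*}
The first inequality is Cauchy--Schwarz. The second holds because $|\sinh qx|\le\cos\theta\,|\sinh px|$ by convexity. This proves~\eqref{eq:sector}.

\medskip\noindent\emph{Discrete time.} The matrix $\Lambda\circ Y^{\circ k}/k!$ is the $k$th Taylor coefficient of $\Lambda\circ e^{zY}=-e^z\frac{d}{dz}e^{-z\Lambda}$. Cauchy's formula on the circle $z=ke^{\mathrm i\theta}$ and Stirling's formula give
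\[\|\Lambda\circ Y^{\circ k}\|_{\mathrm m}\le C\sqrt k\,e^{-k}\int_{-\pi}^\pi\|\Lambda\circ e^{zY}\|_{\mathrm m}\,d\theta.\]
For $|\theta|>1$, the integrand is at most $\sqrt n\,e^{k\cos1}\le e^{2k/3}$, so these angles contribute at most $C/k$. For $|\theta|\le1$, every point within $k/\sqrt L$ of $z$ has argument of size at most $|\theta|+2/\sqrt L<\pi/2$. By~\eqref{eq:sector} and Cauchy's estimate on that disc, the integrand is at most
\[e^{k\cos\theta}\,\frac{\sqrt L}k\,e^{L\theta^2/2+2}\le C\frac{\sqrt L}k\,e^{k-k\theta^2/4}.\]
Integrating over $\theta$ completes the proof.
\end{proof}

\subsection{Monotone rounding}

We first bound the weight on high degrees. Let $G,G'$ have correlation $t\in[0,1]$. Since $G+G'$ and $G-G'$ are independent, any fixed threshold separates $G$ from $G'$ with probability at most $C\sqrt{1-t}$. Integrating over the level sets of a monotone $r$ gives
\[\sum_kW_k(r)(1-t^k)=\tfrac12\E(r(G)-r(G'))^2\le\E|r(G)-r(G')|\le C\sqrt{1-t}.\]
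Taking $t=1-1/N$, we obtain
\begin{equation}\label{eq:tail}
\sum_{k\ge N}W_k(r)\le C/\sqrt N.
\end{equation}

\begin{lem}\label{lem:low}
For $1\le N\le T^2$, there is a space of dimension at most $C(\sqrt{N\log T}+\log T)$ that approximates, uniformly within $C/T$, every function $r\mapsto\sum_{j<N}\lambda_jW_{2j+1}(r)$ with $|\lambda_j|\le2$.
\end{lem}
\begin{proof}
Let $R=2\sqrt{\log T}$ and $\tilde r=r1_{[-R,R]}$. Then $\sum_k|W_k(r)-W_k(\tilde r)|\le2\|r-\tilde r\|_2\le C/T$, so we may work with $\tilde r$. Let $\kappa_j=h_{2j+1}'(0)$, which satisfies $|\kappa_j|\le\sqrt{2j+1}\le2T$. The explicit formula for Hermite polynomials is
\[h_{2j+1}(x)=\kappa_j\sum_{i\ge0}\frac{(-2)^i\,j(j-1)\cdots(j-i+1)}{(2i+1)!}\,x^{2i+1}.\]
Let $D=\lceil eR\sqrt{2N}+5\log T\rceil$. For $|x|\le R$, $j<N$, and $i\ge D$, the $i$th summand has size at most $R(eR\sqrt{2N}/2i)^{2i}\le R4^{-i}$. Hence $\langle\tilde r,h_{2j+1}\rangle=\kappa_jP_r(j)+O(T^{-3})$ for a polynomial $P_r$ of degree less than $D$. Our function is thus within $C/T$ of $\sum_{j<N}\lambda_j\kappa_j^2P_r(j)^2$. This is a linear combination of the fewer than $2D$ coefficients of $P_r^2$, which are functions of $r$ alone.
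\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}, parts 3 and 4]
Let $\lambda_j=\ell_{2j+1}$. Part~3 follows from~\eqref{eq:hermite}, \eqref{eq:tail}, and Lemma~\ref{lem:low} with $N=\lceil\epsilon^{-2}\rceil$, after adding the constant function to the space.

For part~4, let $p=\lceil\log_2T\rceil$ and $N=\min\{\lceil12pL\rceil,T^2\}$. The terms with $j\ge T^2$ total at most $C/T$ by~\eqref{eq:tail}. Lemma~\ref{lem:low} handles the terms with $j<N$ using $C\sqrt L\log T$ dimensions.

For the remaining terms, let $Y=X^{\circ2}$. The $p$th forward difference of $\lambda$ at $j$ equals
\[(-1)^p\langle A^\circ,X\circ Y^{\circ j}\circ\Lambda^{\circ p}\rangle.\]
When $j\ge12pL$, we apply~\eqref{eq:mult}, submultiplicativity, and Lemma~\ref{lem:ritt} with $k=\lfloor j/p\rfloor$. The difference has size at most $2(Cp\sqrt L/j)^p$. By Newton's interpolation formula, the polynomial of degree less than $p$ that interpolates $\lambda_j,\dots,\lambda_{j+p-1}$ approximates $\lambda_{j+i}$ with error at most
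\[\binom ip\cdot2\Bigl(\frac{Cp\sqrt L}j\Bigr)^p\le2\Bigl(\frac{eC\sqrt L\,i}j\Bigr)^p.\]
This is at most $2/T$ for $0\le i\le cj/\sqrt L$. Thus $[N,T^2)$ splits into $O(\sqrt L\log T)$ fixed windows, on each of which $\lambda_j$ is within $2/T$ of a polynomial of degree less than $p$. For each window $I$ and $0\le a<p$, add the function $r\mapsto\sum_{j\in I}j^aW_{2j+1}(r)$ to the space. Since $\sum_kW_k\le1$, the total error is at most $C/T$. The dimension is $O(\sqrt L\log^2T)$.

If $\sum_{i\ne j}|a_{ij}|\le1$, the $p$th difference is at most $\max_{y\in[0,1]}y^j(1-y)^p\le(p/j)^p$. The same proof then works with $L=16$.
\end{proof}

\section{Proofs for the bandit algorithm (Section~\ref{sec:online})}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
Let $\eta=\sqrt{\log(2|\cN|)/(BDT)}$ and $\mu=3\eta BD$. The claim is trivial unless $\mu\le1/2$ and $\epsilon\le1$. On each part, choose a basis of its space of functions and extend the basis functions by zero to $\cN$. Their values form feature vectors $\psi(\rho)$, which span a space of dimension at most $BD$. By the Kiefer--Wolfowitz theorem~\cite{KW}, there is a distribution $\pi$ on $\cN$ with $\psi(\rho)^\top(\E_\pi\psi\psi^\top)^{-1}\psi(\rho)\le BD$ for all $\rho$.

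\medskip\noindent\emph{Algorithm.} Start with $q_1$ uniform. In round $t$, draw $\rho_t$ from $p_t=(1-\mu)q_t+\mu\pi$. Let $\Sigma_t=\E_{p_t}\psi\psi^\top$ and $w_t(\rho)=\psi(\rho)^\top\Sigma_t^{-1}\psi(\rho)$. Let $m_t(\rho)$ be the $p_t$-mass of the part containing $\rho$. Define
\[\hat u_t(\rho)=\psi(\rho)^\top\Sigma_t^{-1}\psi(\rho_t)\,u_t(\rho_t),\qquad b_t(\rho)=\epsilon\Bigl(1+\sqrt{m_t(\rho)w_t(\rho)}\Bigr),\]
and update $q_{t+1}\propto q_t\exp(\eta(\hat u_t+b_t))$.

\medskip\noindent\emph{Bias and variance.} Write $U_{A_t}=\langle\theta,\psi\rangle+e$ with $|e|\le\epsilon$, and let $\E_t$ condition on the past. Then
\[\E_t\hat u_t(\rho)-U_{A_t}(\rho)=-e(\rho)+\sum_{\rho'}p_t(\rho')\,\psi(\rho)^\top\Sigma_t^{-1}\psi(\rho')\,e(\rho').\]
The matrix $\Sigma_t$ is block diagonal, so only the part containing $\rho$ contributes to the sum. By Cauchy--Schwarz, the bias has size at most $b_t(\rho)$. The sum of $p_tw_t$ over a part equals the dimension of that part's space. Hence $\E_{p_t}[m_tw_t]\le D$ and $\E_{p_t}b_t^2\le4\epsilon^2D$. Also, $\E_t\sum_\rho p_t(\rho)\hat u_t(\rho)^2\le\E_{p_t}w_t\le BD$.

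\medskip\noindent\emph{Regret.} Since $w_t\le BD/\mu$, we have $\eta|\hat u_t+b_t|\le1$. The standard bound for exponential weights gives, for every $\rho$,
\[\sum_t(\hat u_t+b_t)(\rho)-\sum_t\E_{q_t}[\hat u_t+b_t]\le\frac{\log|\cN|}\eta+\eta\sum_t\E_{q_t}[(\hat u_t+b_t)^2].\]
Take expectations, using $U_{A_t}\le\E_t[\hat u_t+b_t]\le U_{A_t}+2b_t$ and $q_t\le2p_t$. The term $\eta b_t^2$ is at most $b_t$, and playing $p_t$ in place of $q_t$ costs at most $\mu T$. The regret is therefore at most $\eta^{-1}\log|\cN|+C\eta BDT+C\epsilon\sqrt D\,T$.
\end{proof}

\section{Proofs for the lower bounds (Section~\ref{sec:online})}\label{app:lower}

\subsection{Planting a function}

Let $L_j$ be the Laguerre polynomials and $\cL_j(y)=e^{-y/2}L_j(y)$. We use the following classical facts; see~\cite[Chapters~1 and~2]{Folland} for the phase-space identities and the Calder\'on--Vaillancourt theorem.
\begin{itemize}
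\item The $\cL_j$ form an orthonormal basis of $L_2(0,\infty)$ and satisfy $|\cL_j|\le1$. They are eigenfunctions of the symmetric operator $\cH=-y\partial_y^2-\partial_y+y/4$, with eigenvalues $j+\frac12$. Under $y=|v|^2$ with $v\in\R^2$, this operator becomes $\frac14(|v|^2-\nabla^2)$.
\item The Fourier transform of $\varphi h_j^2$ on $\R$ is $\cL_j(\xi^2)$. The Fourier transform of $\cL_j(|v|^2)$ on $\R^2$ is $2\pi(-1)^j\cL_j(|\xi|^2)$. Comparing one-dimensional transforms gives
\begin{equation}\label{eq:radon}
(-1)^j\varphi(s)h_j(s)^2=\frac1{2\pi}\int_\R\cL_j(s^2+t^2)\,dt.
\end{equation}
\item There is an absolute integer $m_0$ such that every radial Schwartz function $a(v)=F(|v|^2)$ on $\R^2$ satisfies
\begin{equation}\label{eq:CV}
\sup_j\Bigl|\int_0^\infty F\cL_j\Bigr|\le C\max_{|\alpha|\le m_0}\|\partial^\alpha a\|_\infty.
\end{equation}
Indeed, the Weyl operator with symbol $F(2|v|^2)$ has eigenvalues $\frac{(-1)^j}2\int F\cL_j$, and the Calder\'on--Vaillancourt theorem bounds its norm by the right side.
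\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Extend $g$ evenly to $\R$. Because of its support, $\|g^{(i)}\|_1$ is nondecreasing in $i$. Let $\hat g(\xi)=\int g(x)\cos(\xi x)\,dx$, $F(y)=\hat g(\sqrt y)$, and $c_j=\int_0^\infty F\cL_j$. For odd $j$, define
\[\ell_{j+2}[f]=2(j+1)(j+2)c_j.\]

\noindent\emph{Part 1.} The function $a(v)=F(|v|^2)$ is a Schwartz function, so its eigenfunction expansion $\sum_jc_j\cL_j(|v|^2)$ converges in the Schwartz topology. Fourier inversion and~\eqref{eq:radon} give, respectively,
\[\sum_jc_j\varphi(s)h_j(s)^2=g(s),\qquad\sum_j(-1)^jc_j\varphi(s)h_j(s)^2=\frac1{2\pi}\int_\R\hat g\bigl(\sqrt{s^2+t^2}\bigr)\,dt.\]
To evaluate the last integral for $s>0$, write $\hat g(\xi)=-2\int_0^1g'(y)\xi^{-1}\sin(\xi y)\,dy$ and substitute $t=s\sinh w$. The Mehler--Sonine integral $\int_\R\sin(sy\cosh w)\,dw=\pi J_0(sy)$ converges uniformly for $y$ in the support of $f$. So the second sum equals
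\[-\int_0^1g'(y)J_0(sy)\,dy=-s\int_0^1g(y)J_1(sy)\,dy.\]
Subtracting the two sums gives
\[2\sum_{j\text{ odd}}c_j\varphi(s)h_j(s)^2=g(s)+s\int_0^1g(y)J_1(sy)\,dy.\]
Multiply by $4\varphi(s)/s^2$ and use~\eqref{eq:W}.

\medskip\noindent\emph{Part 2.} Four integrations by parts give $|\hat g^{(i)}(\xi)|\le C_i(1+|\xi|)^{-4}\|g^{(4)}\|_1$ for each $i$. It follows that
\[|\partial^\alpha a(v)|\le C_\alpha(1+|v|)^{-4}\|g^{(4)}\|_1.\]
For $|v|\ge1$ this is the chain rule, and for $|v|\le1$ it holds because $\cos(x|v|)$ is an entire function of $x^2|v|^2$. Thus the derivatives of $(|v|^2-\nabla^2)^2a$ up to order $m_0$ are bounded by $C\|g^{(4)}\|_1$. Applying~\eqref{eq:CV} to $\cH^2F$ gives $(j+\frac12)^2|c_j|\le C\|g^{(4)}\|_1$.

\medskip\noindent\emph{Part 3.} Let $q=2p+4$ and $\mathcal Ig(x)=\frac12\int_{-1}^xtg(t)\,dt$. The operator $\mathcal I$ preserves the smooth even functions supported in $[-1,1]$. It multiplies the norm $\max_{i\le q}\|g^{(i)}\|_1$ by at most $q$. Integration by parts shows that $F^{(b)}(y)=\widehat{\mathcal I^bg}(\sqrt y)$, and so
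\[|F^{(b)}(y)|\le q^b\|g^{(q)}\|_1\min\{1,y^{-p-2}\}.\]
By induction, $\cH^p$ is a linear combination of operators $y^i\partial_y^b$ with $0\le i\le p$ and $b\le2p$, whose coefficients have absolute sum at most $(3p^2)^p$. Therefore
\[(j+\tfrac12)^p|c_j|\le\int_0^\infty|\cH^pF|\le(Cp)^{4p}\|g^{(q)}\|_1.\qedhere\]
\end{proof}

Fix a smooth function $\beta:\R\to[0,1]$ that is supported in $[1,4]$, equals $1$ on $[2,3]$, and satisfies $\|\beta^{(q)}\|_\infty\le(Cq^2)^q$ for $q\ge1$. The usual cutoff built from $e^{-1/x}$ has these properties.

\begin{lem}\label{lem:plateau}
There are an absolute constant $\delta\in(0,1/4)$ and a function $f_0$, equal to $\beta(s/\delta)$ times an entire function, with the following properties. All the coefficients satisfy $|\ell_k[f_0]|\le1/2$. The function $V_0=W_1+f_0+\cE f_0$ attains its maximum over $s>0$ at every point of $[2\delta,3\delta]$.
\end{lem}
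\begin{proof}
Let $\chi(s)=\beta(s/\delta)$ and $h=2/\pi+\delta^2$. For continuous $f$ supported in $[\delta,4\delta]$, we have $\|\cE f\|_\infty\le C\delta^4\|f\|_\infty$. So for small $\delta$, the contraction principle gives a solution of
\[f_0=\chi\cdot(h-W_1-\cE f_0).\]
By~\eqref{eq:W}, $W_1$ is even and entire, and on $\R$ it is at most $W_1(0)=2/\pi$. Hence $\|f_0\|_\infty\le C\delta^2$, and $\cE f_0$ and its first four derivatives are $O(\delta^6)$. For $i\le4$, the $i$th derivative of $h-W_1-\cE f_0$ is then $O(\delta^{2-i})$ on $[\delta,4\delta]$. By the Leibniz rule, $g=s^2f_0/(4\varphi)$ satisfies $\|g^{(4)}\|_\infty\le C$, and so $\|g^{(4)}\|_1\le C\delta$. Lemma~\ref{lem:plant} gives $|\ell_k[f_0]|\le1/2$ for small $\delta$. Finally,
\[V_0=\chi h+(1-\chi)(W_1+\cE f_0)\le h,\]
with equality wherever $\chi=1$.
\end{proof}

\subsection{Constructing the instances}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
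\emph{Construction.} Let $d=N^2T^6$, and let $\Gamma=\mathbb F_2^m$ with $d^{4N+1}<|\Gamma|\le2d^{4N+1}$. Choose characters $\chi_1,\dots,\chi_d$ of $\Gamma$ one at a time, each different from all products of at most $4N+1$ earlier ones. Then the products $\chi_S=\prod_{i\in S}\chi_i$ with $|S|\le2N+1$ are distinct. Set $\lambda(\chi_S)=\ell_{|S|}$ when $|S|\le N$ is odd, and set $\lambda=0$ on all other characters.

For $z:\Gamma\to\R$, write $\hat z(\chi)=\E_xz_x\chi(x)$ and $\|z\|^2=\E_xz_x^2$, with $x$ uniform. Let $Q(z)=\sum_\chi\lambda(\chi)\hat z(\chi)^2$, and let $\tau$ be the average of $\lambda$ over all characters. The instance $M$ has variables $z_x$ for $x\in\Gamma$ and $y_1,\dots,y_d$. Its objective is
\[Q(z)-\tau\|z\|^2+d^{-2}\sum_iy_i\hat z(\chi_i).\]
This form has zero diagonal and is bounded by $3$ on the cube.

\medskip\noindent\emph{The SDP solution.} Assign unit vectors $v_x$ and $w_i$ to the variables. By Parseval's identity, $\sum_\chi\|\hat v(\chi)\|^2=1$. So the first term of the objective is at most $1$, the second is constant, and the third is at most $d^{-3/2}$. Both bounds are attained when the $w_i$ are orthonormal and
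\[v_x=d^{-1/2}\sum_i\chi_i(x)w_i.\]
Conversely, equality in the bound for the third term forces this formula. The characters $\chi_i\chi_j$ with $i<j$ are distinct and nontrivial, so the constraints $\|v_x\|=1$ then force the $w_i$ to be orthogonal. The optimal Gram matrix is therefore unique.

\medskip\noindent\emph{The mean.} Let $\omega_k$ be a product of $k$ independent uniform choices from $\chi_1,\dots,\chi_d$. Then $\langle v_x,v_{x'}\rangle^k=\E\,\omega_k(x)\omega_k(x')$. For the rounded values $z_x=\phi_s(\langle v_x,Z\rangle)$, this gives
\[\E Q(z)=\sum_kW_k(s)\,\E\lambda(\omega_k).\]
For odd $k\le N$, the $k$ choices are distinct except with probability $N^2/d$, so $\E\lambda(\omega_k)=\ell_k+O(N^2/d)$.

We claim that for every fixed character $\chi$, $\Pr[\lambda(\chi\omega_{N+1})\ne0]\le CN^2/d$. Except with probability $CN^2/d$, we have $\omega_{N+1}=\chi_I$ with $|I|=N+1$. If $\chi\chi_I=\chi_S$ for some $|S|\le N$, then $\chi=\chi_{I\triangle S}$. The set $I\triangle S$ has at most $2N+1$ elements, so it is determined by $\chi$. It must meet $I$, and this has probability at most $(N+1)(2N+1)/d$. The claim follows. Averaging it over $\chi$ shows that $|\E\lambda(\omega_k)|\le CN^2/d$ for all $k>N$, and that $|\tau|\le CN^2/d$.

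Consequently, $\E Q(z)$ is within $C/T$ of $\sum_{k\le N}\ell_kW_k(s)$, and $|u_M(s)-Q(z)|\le C/T$ always.

\medskip\noindent\emph{Concentration.} The map $Z\mapsto z$ is $1/(s\sqrt d)$-Lipschitz, and $Q$ is $2$-Lipschitz on $\{\|z\|\le1\}$. By the Gaussian Poincar\'e inequality, $Q(z)$ has standard deviation at most $2/(s\sqrt d)$. This is at most $2/T$ when $s\ge T^{-2}$. If $s<T^{-2}$, replacing $s$ by $T^{-2}$ changes $Q(z)$ by at most $2\|\phi_s-\phi_{T^{-2}}\|_2\le2/T$ in $L_2$. So $\E|Q(z)-\E Q(z)|\le C/T$ for every $s$.
\end{proof}

\subsection{From test instances to regret}

In \emph{game $M$}, the learner observes $u_M(\rho_t)+\nu_t$, with fresh rounding randomness in each round and independent standard normal $\nu_t$. Let $P_M$ be the law of the transcript, and let $\Reg_M=\sum_t(\sup U_M-U_M(\rho_t))\ge0$.

\begin{lem}\label{lem:test}
Fix one of the three families.
\begin{enumerate}
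\item Some learner has $\E_M\Reg_M\le C(\cR(n,T)+1)\sqrt{\log T}$ for all test instances $M$ with at most $n$ variables.
\item Let $M,M'$ be test instances. Suppose that for each $\rho$, some coupling has $\E|u_M(\rho)-u_{M'}(\rho)|\le d(\rho)$. Then every learner has $\KL(P_M\|P_{M'})\le C\,\E_M\sum_td(\rho_t)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\bar\nu_t$ be $\nu_t$ clipped at $\pm2\sqrt{\log T}$, and let $\sigma=20+4\sqrt{\log T}$. Let $A_t$ have off-diagonal part $M^\circ/\sigma$ and equal diagonal entries, chosen so that $z^\top A_tz=\frac12+(z^\top Mz+\bar\nu_t)/\sigma$ on sign vectors. This lies in $[0,1]$, so $\tr A_t\ge0$ and $A_t$ is an instance. It has the same SDP solution as $M$.

Take a learner with regret at most $\cR(n,T)+1$, and give it the observations of game $M$, rescaled and clipped to $[0,1]$. Except with probability $2/T$, it sees exactly the feedback from $A_1,\dots,A_T$. By Jensen's inequality, its regret in mean utility on those instances is at most $\cR(n,T)+1$. Rescaling proves part~1.

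For part~2, the densities of the two observations at a point $y$ differ by at most $d(\rho)\max_{|a|\le10}|\varphi'(y-a)|$. Each is at least $\min_{|a|\le10}\varphi(y-a)$. So their $\chi^2$-divergence is at most $Cd(\rho)^2$, and the chain rule for $\KL$ completes the proof.
\end{proof}

\begin{proof}[Proof that $\cR(n,T)\ge c\sqrt{T/\log T}$ for each family]
For $0\le\lambda\le1/4$, let $M_\lambda$ have objective
\[-(z_0+z_1)(z_2+z_3)-2z_2z_3+\lambda(1-z_0z_1).\]
Up to a constant, its SDP objective is $-\|\frac{v_0+v_1}2+v_2+v_3\|^2+(\frac12-\lambda)\langle v_0,v_1\rangle$. The unique optimum has $v_0=v_1$ and all other inner products equal to $-1/2$. Let $\mathcal Pr(x)=\E r(x/2+\sqrt3G/2)$, and define
\[\gap(r)=6\langle\sgn-r,\mathcal P(\sgn+r)\rangle,\qquad\Phi(r)=1-\|r\|_2^2.\]
Then $U_{M_\lambda}(r)=6\langle\sgn,\mathcal P\sgn\rangle-\gap(r)+\lambda\Phi(r)$.

Let $e=|\sgn(G)-r(G)|\in[0,1]$. For $x\ge0$ we have $0\le\mathcal Pr(x)\le\mathcal P\sgn(x)=\Theta(\min\{x,1\})$. Hence $\gap(r)=\Theta(\E[e\min\{|G|,1\}])$, while $\Phi(r)=\Theta(\E e)$. For $a\in[0,1]$ we have $\E[e\min\{|G|,1\}]\ge a(\E e-a)$, and so $\Phi^2\le C\gap$. For $s\le1$, both $\phi_s$ and $r_{\arctan s}$ have $\gap\le Cs^2$ and $\Phi\ge cs$. Thus each family has $\inf\gap=0$ and $\sup(\lambda\Phi-\gap)\ge c\lambda^2$.

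Let $\lambda=T^{-1/4}/4$ and $S=\Reg_{M_0}=\sum_t\gap(\rho_t)$. The preceding bounds give
\[\Reg_{M_\lambda}\ge c\lambda^2T-C\lambda\sqrt{TS}.\]
Using the same Gaussians for both instances, Lemma~\ref{lem:test} applies with $d=\lambda\Phi$. It gives $\KL(P_{M_0}\|P_{M_\lambda})\le C\lambda^2\E_{M_0}S$. Suppose that $\E_{M_0}S\le\eta\sqrt T$ for a small constant $\eta$. By the Markov and Pinsker inequalities, $S\le4\eta\sqrt T$ with $P_{M_\lambda}$-probability at least $1/2$, and then $\Reg_{M_\lambda}\ge c\sqrt T$. So every learner has expected regret at least $c\sqrt T$ in one of the two games. Apply part~1 of Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of the lower bound for $s$-linear rounding]
Let $K$ be an integer with $K_0\le K\le T^{1/7}$, and let $\epsilon=c_0\sqrt{K/T}$. Here $K_0$ is a large constant and $c_0$ a small one.

\medskip\noindent\emph{Construction.} Take $\delta$, $f_0$, and $V_0$ from Lemma~\ref{lem:plateau}. For $1\le i\le K$, define
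\[b_i(s)=\beta\bigl(4K(s-2\delta)/\delta-4(i-1)\bigr),\qquad f_i=f_0+\epsilon b_i.\]
The $b_i$ have disjoint supports in the plateau $[2\delta,3\delta]$, and $\|\cE b_i\|_\infty\le C/K$. By part~2 of Lemma~\ref{lem:plant}, $|\ell_k[\epsilon b_i]|\le C\epsilon K^3\le Cc_0$. So $|\ell_k[f_i]|\le1$ for small $c_0$.

For $0\le i\le K$, the function $g_i=s^2f_i/(4\varphi)$ is a sum of at most two rescaled copies of $\beta$, each multiplied by a fixed entire function. The Leibniz rule and Cauchy's estimates give $\|g_i^{(q)}\|_1\le(CKq^2)^q$. Part~3 of Lemma~\ref{lem:plant}, with $p=\lceil\log T\rceil+2$, now gives
\[|\ell_k[f_i]|\le(Cp^8K^2/k)^{p-2}(Cp)^{24}K^8.\]
This is at most $C/T$ for all $k>N=\lceil C_1K^2\log^8T\rceil$, if $C_1$ is a large enough constant.

Apply Lemma~\ref{lem:realize} to the coefficients up to degree $N$. We obtain test instances $M_0,\dots,M_K$, each with at most $\exp(CK^2\log^9T)$ variables. Put $b_0=0$. Since $\sum_kW_k\le1$, for all $i$ and all $s>0$ we have
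\begin{equation}\label{eq:final}
\E\bigl|u_{M_i}(s)-V_0(s)-\epsilon b_i(s)\bigr|\le C\epsilon/K+C/T.
\end{equation}

\noindent\emph{Regret.} Fix a learner, and let $T_i$ count the rounds in which it plays in the support of $b_i$. Some $i\ge1$ has $\E_{M_0}T_i\le T/K$. By~\eqref{eq:final} and Lemma~\ref{lem:test},
\[\KL(P_{M_0}\|P_{M_i})\le C\bigl(\epsilon^2T/K+\epsilon^2T/K^2+1/T\bigr)\le C(c_0^2+1/T).\]
Pinsker's inequality gives $\E_{M_i}T_i\le T/4$. The function $V_0+\epsilon b_i$ has maximum $\max V_0+\epsilon$, and it is at most $\max V_0$ outside the support of $b_i$. Using~\eqref{eq:final} again,
\[\E_{M_i}\Reg_{M_i}\ge\tfrac34\epsilon T-C\epsilon T/K-C\ge c\sqrt{KT}.\]
By Lemma~\ref{lem:test}, $\cR(n,T)\ge c\sqrt{KT/\log T}$ whenever $\log n\ge CK^2\log^9T$.

\medskip\noindent\emph{Parameter setting.} Take $K=\lfloor\min\{T^{1/7},c\sqrt{\log n}/\log^{9/2}T\}\rfloor$. If $K\ge K_0$, the bound just proved is at least $c\Psi/\log^3T$. Otherwise $\Psi\le C\sqrt T\log^{9/4}T$, and the bound $c\sqrt{T/\log T}$ suffices.
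\end{proof}

\end{document}
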